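# Individual Belief Shortens Proofs of Common Belief Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common belief can be axiomatised without individual belief, but at a price. Fix $n\ge 2$ KD45 agents. Ågotnes recently gave a complete calculus $\mathrm{CB}_n$ for the formulas whose only modality is common belief. We construct such formulas $\theta_m$ that have proofs of size $O(m^5)$ in the standard calculus with individual belief and induction, but need $2^{\Omega(m^{1/4})}$ lines in $\mathrm{CB}_n$. Better axioms do not help. The bound holds for every sound and complete calculus in the same language that consists of propositional tautologies and finitely many schematic axioms and rules (uniform substitution is not such a rule). For rules that preserve truth in a model, it survives even the addition of belief operators for all agents but one. The blow-up is at most singly exponential. Among the fifteen logics of the modal cube, it occurs exactly when individual belief is K5, KD5, K45 or KD45.

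## 1 Introduction

The standard axiomatisation of common belief relates the operator $C$ to the individual operators $B_1,\dots,B_n$ by a fixed-point axiom and an induction rule [5]. Call a formula *pure* if $C$ is its only modality. Ågotnes [1] showed that the pure validities of $n\geq 2$ KD45 agents can be derived without any individual operators. His calculus $\mathrm{CB}_n$ extends KD4 by $C(C\phi\to\phi)$ and a counting axiom that depends on $n$.

So we have two Hilbert calculi with the same pure theorems. Can the completeness theorem be improved to say that short standard proofs can be replaced by short pure ones? If this fails for $\mathrm{CB}_n$, does it hold for some other pure axiomatisation?

To see what might be lost, consider the validity
$$B_iC\phi\ \vee\ B_i\neg C\phi .$$
Every agent has an opinion about what is commonly believed. The standard calculus can therefore carry an arbitrary Boolean combination of common beliefs across one step of one agent, and induction then covers all the steps. The corresponding pure formula $CC\phi\vee C\neg C\phi$ is not valid.

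We use this to answer both questions negatively. For each fixed $n\ge2$ we prove the following.

- There are pure formulas $\theta_m$ of modal depth two with standard proofs of size $O(m^5)$ (Theorem 1).
- They need $2^{\Omega(m^{1/4})}$ lines in every sound and complete pure calculus given by tautologies and finitely many schematic axioms and rules (Theorem 2). The rules may be merely admissible.
- If the rules preserve truth in a model, the bound persists when we add $B_1,\dots,B_{n-1}$ and common belief for all groups of at least two agents (Theorem 3).
- Every pure validity $\phi$ has a $\mathrm{CB}_n$ proof of size $2^{O(|\phi|)}$ (Theorem 4).

Thus the worst-case cost of turning a standard proof of size $S$ into a $\mathrm{CB}_n$ proof lies between $2^{\Omega(S^{1/20})}$ and $2^{O(S)}$.

The lower-bound method is due to Hrubeš [7, 8], who extracted monotone circuits from modal proofs of clique–colouring formulas. His results for S4 already imply that some theorems of $\mathrm{CB}_n$ need exponentially long proofs. The new point is that the hard formulas can be easy in the standard calculus, which has no additional pure theorems and uses only schematic rules. Jeřábek [10] obtained exponential speed-ups by adding the substitution rule. Akbar Tabatabai [2] recently obtained exponential gaps between calculi for different substructural logics.

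Admissible rules were treated by Mints and Kojevnikov [12] for intuitionistic logic, and by Jeřábek [9] for "extensible" modal logics such as K4 and S4. The logic $\mathrm{CB}_n$ is not extensible. We handle its admissible rules by a separate argument based on Ghilardi's theorem on projective formulas [6].

Section 2 gives the semantics, and Section 3 the calculi and the short proofs. Sections 4 and 5 prove the lower and upper bounds. Section 6 covers the rest of the modal cube, including the cases K5 and KB left open in [1], and Section 7 concludes. The appendix states the published results that we use.

## 2 Language and Semantics

Fix the agents $1,\dots,n$, where $n\ge2$, and a countably infinite set of atoms. The *pure* language is
$$\phi::=p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid C\phi ,$$
and $\hat C\phi$ abbreviates $\neg C\neg\phi$. The *full* language also has $B_1,\dots,B_n$, and $E\phi$ abbreviates $\bigwedge_iB_i\phi$. The size $|\phi|$ is the number of symbols in $\phi$, each atom counting as one.

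A $\mathrm{KD45}_n$ model is a Kripke model with serial, transitive and Euclidean relations $R_1,\dots,R_n$. The operator $B_i$ is the box of $R_i$, and $C$ is the box of the transitive closure $R^+$ of $\bigcup_iR_i$. Until Section 6, *valid* means true at all states of all such models. We write $R(w)$ for the set of $R$-successors of $w$, and call $w$ *looped* if $w\in R^+(w)$.

The first lemma contains the observations behind the soundness proof in [1].

**Lemma 1.** *In a $\mathrm{KD45}_n$ model, every state in $R^+(w)$ is looped. If $w_i\in R_i(w)$ for each $i$, then $R^+(w)=\bigcup_iR^+(w_i)$.*

*Proof.* Since $R_i$ is Euclidean, any two $R_i$-successors of a state, equal or not, are $R_i$-related. Apply this to the last step of a path for the first claim, and to the first step for the second. ∎

In particular, all theorems of S4, written with $C$, are true at looped states.

We also interpret pure formulas in uni-modal models, whose single relation $R$ interprets $C$. An *S4 model* is one in which $R$ is a preorder.

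**Definition 1.** A *basic model* is a finite S4 model, possibly extended by one point $o$, the *source*. No point sees $o$, and $R(o)=R(x_1)\cup\dots\cup R(x_n)$ for some points $x_1,\dots,x_n$ of the S4 model, not necessarily distinct.

The next construction is a finite variant of the state splitting in [1].

**Lemma 2.** *A valid pure formula is true throughout every basic model.*

*Proof.* Write $\le$ for the preorder. Take as states the pairs $(x,y)$ with $x\le y$, and give $(x,y)$ the valuation of $x$. Put
$$(x,y)\,R_i\,(x',y')\iff x'=x\quad(i<n),\qquad\qquad (x,y)\,R_n\,(x',y')\iff x'=y'=y .$$
The first relations are equivalences and $R_n$ is an idempotent function, so this is a $\mathrm{KD45}_n$ model. No step decreases the first coordinate. Conversely, for $x\le x'\le y'$ and any $i<n$,
$$(x,y)\ R_i\ (x,x')\ R_n\ (x',x')\ R_i\ (x',y'). \tag{1}$$
Hence $(x,y)R^+(x',y')$ iff $x\le x'$. It follows that $(x,y)$ and $x$ satisfy the same pure formulas.

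If there is a source $o$, add it with its valuation and put $R_i(o)=R_i((x_i,x_i))$. The model remains $\mathrm{KD45}_n$, and $R^+(o)$ consists of the pairs with first coordinate in $R(o)$. So $o$ also satisfies the same pure formulas in both models. ∎

## 3 Axiomatisations

A *rule* is an expression $\phi_1,\dots,\phi_h/\psi$. It is an *axiom* if $h=0$. A *calculus* is a set of rules. A *proof* is a sequence of formulas, its *lines*, each of which follows from earlier ones by a substitution instance of a rule. Lines may be reused. The *size* of a proof is the sum of the sizes of its lines. Table 1 shows $\mathrm{CB}_n$ and the standard calculus $\mathrm{ST}_n$.

| Calculus | Axioms and rules |
|---|---|
| both | all propositional tautologies; modus ponens |
| $\mathrm{CB}_n$ | K, D, 4 and necessitation for $C$ |
| | Cc: $C(C\phi\to\phi)$ |
| | Cn: $C\bigwedge_{1\le i<j\le n+1}(C\phi_i\vee C\phi_j)\to\bigvee_{i\le n+1}C\phi_i$ |
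| $\mathrm{ST}_n$ | K, D, 4, 5 and necessitation for each $B_i$ |
| | Fix: $C\phi\to E(\phi\wedge C\phi)$ |
| | Ind: $\phi\to E(\psi\wedge\phi)\ /\ \phi\to C\psi$ |

*Table 1: The calculi of [1] and [5].*

The *weight* of a rule is the number of its distinct subformulas that begin with a modality. We measure this on the rule itself, before substitution. A calculus has weight at most $d$ if all its rules do. Tautologies have weight $0$, so tautologies together with finitely many rules always have bounded weight. For example, $\mathrm{CB}_n$ has weight $n+2$.

A pure rule is *admissible* if each of its pure instances with valid premises has a valid conclusion. Every rule of a sound and complete pure calculus is admissible. Indeed, valid premises are provable, so the conclusion is provable and hence valid. A rule *preserves truth* in a model if its conclusion is true throughout the model whenever its premises are.

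We now define the hard formulas. Let $m\ge4$ and $k=\lfloor\sqrt m\rfloor$. Let $u,v$ range over $\{1,\dots,m\}$, let $a,b$ range over $\{1,\dots,k\}$, and let $c$ range over $\{1,\dots,k-1\}$. Atoms $p_{uv}=p_{vu}$, for $u\neq v$, stand for the edges of a graph. Put
$$\begin{aligned}
\mathrm{Clique}(\bar p,\bar r)&=\bigwedge_a\bigvee_u r_{au}\ \wedge\bigwedge_{a<b,\,u}\neg(r_{au}\wedge r_{bu})\ \wedge\bigwedge_{a<b,\,u\ne v}(r_{au}\wedge r_{bv}\to p_{uv}),\\
\mathrm{Colour}(\bar p,\bar s)&=\bigwedge_u\bigvee_c s_{uc}\ \wedge\bigwedge_{u<v,\,c}\neg(s_{uc}\wedge s_{vc}\wedge p_{uv}).
\end{aligned}$$
A graph with a $k$-clique has no $(k-1)$-colourable supergraph, so the following is a tautology:
$$\bigwedge_{u<v}(p_{uv}\to p'_{uv})\to\big(\mathrm{Clique}(\bar p,\bar r)\to\neg\mathrm{Colour}(\bar p',\bar s)\big).\tag{2}$$
Applying modalities to tuples componentwise, define
$$\gamma=\mathrm{Clique}(C\bar p,\bar r),\qquad \eta=\gamma\vee\mathrm{Colour}(C\bar p,C\bar s),\qquad \theta_m=(C\eta\wedge\gamma)\to C\gamma .$$
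The formula $\theta_m$ has size $O(m^3)$ and modal depth two, and does not depend on $n$. It concerns the graph of commonly believed edges. Suppose it is commonly believed that this graph comes with a marked clique or a marked colouring. If it has a marked clique now, then it is commonly believed to have one. The marking itself may vary from state to state.

**Lemma 3.** *For every Boolean formula $F(\bar q)$ and every agent $i$, the formulas*
$$F(B_iC\bar q)\to B_iF(C\bar q)\qquad\text{and}\qquad\neg F(B_iC\bar q)\to B_i\neg F(C\bar q)$$
*have $\mathrm{ST}_n$ proofs of size $O(|F|^2)$ that use neither D nor 4.*

*Proof.* We prove both by simultaneous induction on $F$. For an atom $q$ the first is trivial. For the second, Fix gives $\neg B_iCq\to\neg Cq$. By necessitation and K we get $B_i\neg B_iCq\to B_i\neg Cq$. Axiom 5 then gives $\neg B_iCq\to B_i\neg Cq$.

The case $\bot$ is immediate. Negation exchanges the two claims, up to double negation. For conjunction use the K-theorems $B_i\alpha\wedge B_i\beta\to B_i(\alpha\wedge\beta)$ and $B_i\neg\alpha\vee B_i\neg\beta\to B_i\neg(\alpha\wedge\beta)$. Each subformula contributes $O(1)$ lines of size $O(|F|)$. ∎

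**Theorem 1.** *For fixed $n$, the formula $\theta_m$ has an $\mathrm{ST}_n$ proof of size $O(m^5)$. The proof uses Ind once, and uses neither D nor 4.*

*Proof.* For each agent $i$ derive the following.

1. $\bigwedge_{u<v}(Cp_{uv}\to B_iCp_{uv})$, by Fix.
2. $\gamma\to\neg\mathrm{Colour}(B_iC\bar p,B_iC\bar s)$, from 1 and an instance of (2).
3. $\gamma\to B_i\neg\mathrm{Colour}(C\bar p,C\bar s)$, from 2 and Lemma 3.
4. $C\eta\to B_i(\eta\wedge C\eta)$, by Fix.
5. $(C\eta\wedge\gamma)\to B_i(\gamma\wedge(C\eta\wedge\gamma))$, from 3, 4 and the definition of $\eta$.

Combining step 5 for all agents and applying Ind gives $\theta_m$. Since $|\mathrm{Colour}|=O(m^{5/2})$, step 3 costs $O(m^5)$. The other steps cost $O(m^4)$. ∎

Taking all tautologies as axioms is not essential here. Apart from (2), we used only instances of a fixed finite set of them. Moreover, (2) has polynomial-size Frege proofs by Buss's theorem (see the appendix): put pigeon $a$ in hole $c$ when $\bigvee_u(r_{au}\wedge s_{uc})$ holds.

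## 4 The Lower Bound

We turn a pure proof of $\theta_m$ into a monotone circuit that separates graphs with a $k$-clique from $(k-1)$-colourable graphs. The argument runs as follows.

- The proof determines a closure operation on sets of formulas, computable by a small monotone circuit (Definition 2 and Lemma 7).
- We modify the semantics so that $C\alpha$ also requires $\alpha$ to belong to certain closed sets (Definition 3). On one-point models this is essentially the device used in [7, 10].
- As far as any one rule application can tell, the modified models are ordinary models (Lemma 4). So we need not know what the rules are.
- This makes truth-preserving rules sound for the modified semantics (Lemma 5). For admissible rules we must also build a substitution that makes the premises valid, first at looped states and then at the others (Lemma 6).

Fix a pure proof with $\ell$ lines whose rules have weight at most $d$. We may assume $d\geq1$. Let line $j$ be obtained from the rule $\rho_j$ by the substitution $\sigma_j$, and put
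$$A_j=\{\sigma_j\alpha: C\alpha\text{ is a subformula of }\rho_j\}.$$
Then $|A_j|\le d$. Write $S\vDash_g\beta$ if $\beta$ is true throughout every finite S4 model throughout which all formulas of $S$ are true.

**Definition 2.** A set $X$ of pure formulas is *closed* if, for every $j$ and every $\beta\in A_j$, $X\cap A_j\vDash_g\beta$ implies $\beta\in X$.

The set of all pure formulas is closed, and so is any intersection of closed sets.

**Definition 3.** A *guarded model* is a basic model with a closed set $X_y$, the *guard*, attached to each reflexive point $y$. *Forcing*, written $\Vdash$, is defined like truth for atoms and Boolean connectives, and
$$x\Vdash C\alpha\iff y\Vdash\alpha\text{ and }\alpha\in X_y\text{ for all }y\in R(x).$$

Forcing at a point depends only on the submodel that it generates. If all guards are *trivial*, that is, contain all pure formulas, then forcing is truth.

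For the next three lemmas, consider one line and drop the index $j$. Let $\Delta$ be the set of subformulas of $\rho$.

- The *type* of a point $x$ in an ordinary model is $\{\delta\in\Delta:x\models\delta\}$.
- The *forced type* of a point $x$ in a guarded model is $\{\delta\in\Delta:x\Vdash\sigma\delta\}$.
- The *pattern* $b(t)$ of a type of either kind is the set of its members of the form $C\alpha$. A type is determined by its atoms and its pattern.

Let $T'$ be the set of forced types of all points in all guarded models. Let $T\subseteq T'$ be the set of forced types of reflexive points.

**Lemma 4.** *For every guarded model $\mathcal P$ there is a basic model $\mathcal N$, consisting of the points of $\mathcal P$ and some new reflexive points, with the following properties. The type in $\mathcal N$ of each old point is its forced type in $\mathcal P$, and all reflexive points of $\mathcal N$ have types in $T$.*

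*Proof.* Let $y$ be a reflexive point of $\mathcal P$ and let $\beta\in A\setminus X_y$. Since $X_y$ is closed, there is a finite S4 model $\mathcal N_{y,\beta}$ in which $X_y\cap A$ is true throughout and $\beta$ is false somewhere. Add disjoint copies of all these models to $\mathcal P$, and let every point that sees $y$ see all of $\mathcal N_{y,\beta}$. The relation remains transitive. If there is a source, the equation $R(o)=\bigcup_iR(x_i)$ still holds.

Now change the valuation. Make $q$ true at an old point iff $\sigma q$ was forced there, and at a new point iff $\sigma q$ was true there. This defines $\mathcal N$.

Each added model is a generated part of $\mathcal N$. So $\delta$ is true at a new point iff $\sigma\delta$ was true there before. Its type is therefore a forced type for trivial guards, and lies in $T$.

For old points $x$ we show by induction on $\delta\in\Delta$ that $\mathcal N,x\models\delta$ iff $x\Vdash\sigma\delta$. Only the case $\delta=C\alpha$ needs an argument. Note that $\sigma\alpha\in A$.

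Suppose $x\Vdash C\sigma\alpha$, and let $y$ be an old successor of $x$. Then $y\Vdash\sigma\alpha$, so $\alpha$ is true at $y$. Also $\sigma\alpha\in X_y\cap A$, so $\alpha$ is true in $\mathcal N$ at all points of each $\mathcal N_{y,\beta}$. This covers all successors of $x$.

Suppose $x\not\Vdash C\sigma\alpha$. Then some old successor $y$ has $y\not\Vdash\sigma\alpha$ or $\sigma\alpha\notin X_y$. Accordingly, $\alpha$ is false in $\mathcal N$ at $y$ or at a point of $\mathcal N_{y,\sigma\alpha}$. In either case $C\alpha$ is false at $x$. ∎

**Lemma 5.** *If all rules of the proof preserve truth in finite S4 models, then every line is forced at all reflexive points of all guarded models.*

*Proof.* We use induction on the lines. By the induction hypothesis, the premises of $\rho$ belong to every type in $T$. Given a guarded model, discard its source and apply Lemma 4. We obtain a finite S4 model throughout which the premises are true. So the conclusion is true throughout it, and hence belongs to the forced type of every old point. ∎

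**Lemma 6.** *If all rules of the proof are admissible, then every line is forced at all points of all guarded models.*

*Proof.* Again we use induction on the lines, so the premises of $\rho$ belong to every type in $T'$. For a type $t$, let $\hat t$ be the conjunction of its members and the negations of the other members of $\Delta$. Put
$$\chi=\bigvee_{t\in T}\hat t,\qquad\chi'=\bigvee_{t\in T'}\hat t .$$
Then $\chi$ implies $\chi'$, and $\chi'$ implies each premise of $\rho$.

*Step 1: two properties of forced types.* Given $t_1,\dots,t_h\in T$, take guarded models generated by reflexive points with these forced types, and form their disjoint union. Placing a reflexive point with trivial guard below the union proves (a) below. When $h=n$, placing a source below it proves (b).

(a) For $h\ge0$ and $t_1,\dots,t_h\in T$, there is $t\in T$ such that, for all $C\alpha\in\Delta$, we have $C\alpha\in t$ iff $\alpha\in t$ and $C\alpha$ belongs to every $t_i$.

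(b) For $t_1,\dots,t_n\in T$, some type in $T'$ has the pattern $\bigcap_ib(t_i)$.

*Step 2: looped states.* We check the hypothesis of Ghilardi's theorem for $\chi$. Take a finite rooted S4 model whose points outside the root cluster have types $t_1,\dots,t_h\in T$. Choose $t$ by (a), and give every point of the root cluster the atoms of $t$.

By induction on formulas, all these points have type $t$. Indeed, $C\alpha$ is true in the root cluster iff $\alpha$ is true throughout that cluster and $C\alpha$ is true at all points outside it. This is the condition in (a).

The theorem gives a substitution $\tau_0$ such that S4 proves $\tau_0\chi$ and $C\chi\to(\tau_0q\leftrightarrow q)$ for all atoms $q$. Define
$$\tau q=(C\chi\wedge q)\vee(\neg C\chi\wedge\tau_0q).$$
In S4, $\tau q$ is equivalent to $\tau_0q$. So $\tau\chi$ is an S4 theorem, and is true at all looped states of all $\mathrm{KD45}_n$ models.

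*Step 3: the other states.* For each pattern $b$ occurring in $T'$, choose $t_b\in T'$ with that pattern. Let $\hat b$ be the conjunction of the members of $b$ and the negations of the other formulas $C\alpha\in\Delta$. For atoms $q\in\Delta$ define
$$\lambda q=(\chi'\wedge q)\vee\Big(\neg\chi'\wedge\bigvee\{\hat b:q\in t_b\}\Big).$$
We claim that $\lambda\chi'$ is true throughout any $\mathrm{KD45}_n$ model in which $\chi$ is true at all looped states.

To see this, reinterpret each $q$ as $\lambda q$. This leaves the valuation unchanged wherever $\chi'$ held, in particular at looped states. All successors are looped, so the pattern of every state is unchanged too. Thus a state where $\chi'$ held keeps its type in $T'$.

Let $w$ be any other state. By Lemma 1, its pattern $b$ is the intersection of the patterns of $n$ looped states. By (b), the type $t_b$ is defined. The reinterpretation gives $w$ the atoms of $t_b$, hence the type $t_b\in T'$. This proves the claim.

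Given any $\mathrm{KD45}_n$ model, reinterpret each $q$ as $\tau q$. By Step 2 the claim applies to the result. Therefore $\tau(\lambda\chi')$ is valid.

*Step 4: admissibility.* It follows that $\tau(\lambda\phi)$ is valid for each premise $\phi$ of $\rho$. Hence $\tau(\lambda\psi)$ is valid, where $\psi$ is the conclusion of $\rho$.

Let $\mathcal P$ be any guarded model, and take $\mathcal N$ from Lemma 4. By Lemma 2, $\tau(\lambda\psi)$ is true throughout $\mathcal N$. But $C\chi$ and $\chi'$ are also true throughout $\mathcal N$, so neither $\tau$ nor $\lambda$ changes its valuation. Thus $\psi$ is true throughout $\mathcal N$, and the line $\sigma\psi$ is forced throughout $\mathcal P$. ∎

**Lemma 7.** *Suppose $\theta_m$ is forced in every one-point guarded model. Then a monotone circuit of size $O(\ell^24^d)$ accepts all graphs on $m$ vertices that have a $k$-clique and rejects all those that are $(k-1)$-colourable.*

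*Proof.* For a graph $H$, let $X(H)$ be the least closed set containing $\eta$ and the atoms $p_{uv}$ for the edges $uv$ of $H$. The circuit will decide whether $\gamma\in X(H)$.

Suppose $H$ has a $k$-clique. Take one reflexive point with guard $X(H)$, at which $\bar p$ describes $H$ and $\bar r$ describes the clique. It forces $Cp_{uv}$ for each edge $uv$, so it forces $\gamma$ and $\eta$. As $\eta\in X(H)$, it forces $C\eta$. By assumption it then forces $C\gamma$, so $\gamma\in X(H)$.

Suppose $H$ is $(k-1)$-colourable. Take an ordinary one-point S4 model in which $\bar p$ describes $H$, $\bar s$ describes a colouring, and all of $\bar r$ are false. The set of formulas true in it is closed. It contains $\eta$ and the edge atoms of $H$, but not $\gamma$. So $\gamma\notin X(H)$.

To compute the closure, keep one wire for each formula in $\{\gamma\}\cup\bigcup_jA_j$. Initially the wire of $p_{uv}$ is the corresponding input, the wire of $\eta$ is $1$, and all other wires are $0$. In each round, for each $j$ and each $\beta\in A_j$, replace the wire of $\beta$ by its disjunction with
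$$\bigvee_{S\subseteq A_j,\ S\vDash_g\beta}\ \ \bigwedge_{\alpha\in S}(\text{the wire of }\alpha).$$
The sets $S$ do not depend on $H$, and are built into the circuit. A round takes $O(\ell d^22^d)$ binary gates. At most $d\ell$ formulas can be added, so $d\ell$ rounds reach the closure. The total is $O(\ell^2d^32^d)=O(\ell^24^d)$. ∎

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that the following holds for all large $m$ and all $n\ge2$. Any proof of $\theta_m$ by admissible pure rules of weight at most $d$ has at least*
$$2^{\varepsilon m^{1/4}-d}$$
*lines. In particular, $\theta_m$ needs $2^{\Omega(m^{1/4})}$ lines in $\mathrm{CB}_n$ and in every other sound and complete pure calculus of bounded weight.*

*Proof.* By Lemmas 6 and 7 and the Alon–Boppana theorem, $\ell^24^d\ge2^{\Omega(m^{1/4})}$. Take square roots. ∎

Some restriction on the rules is necessary, since otherwise all the $\theta_m$ could be axioms. The bound counts lines of any length, so abbreviating formulas cannot circumvent it.

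### 4.1 Leaving out one agent

Perhaps it suffices to retain some of the individual operators. For truth-preserving rules it does not.

Let $\mathcal L^-$ have an operator $C_G$ for every non-empty group $G\ne\{n\}$, interpreted by the transitive closure of $\bigcup_{i\in G}R_i$. This includes $C$, and it includes $B_i=C_{\{i\}}$ for all $i<n$. Only $B_n$ is missing.

**Theorem 3.** *The bound $2^{\varepsilon m^{1/4}-d}$ also holds for proofs of $\theta_m$ in $\mathcal L^-$ whose rules have weight at most $d$ and preserve truth in all $\mathrm{KD45}_n$ models.*

*Proof.* Define a translation $*$ into the pure language. It fixes atoms, commutes with the Boolean connectives, and has
$$(C_G\alpha)^*=\begin{cases}C\alpha^*&\text{if }n\in G,\\ \alpha^*&\text{if }n\notin G.\end{cases}$$
Take a finite S4 model and the model of pairs built from it in Lemma 2. If $n\notin G$, the states that $G$ reaches from $(x,y)$ are those with first coordinate $x$. If $n\in G$, then $G$ also contains some $i<n$. By (1), it then reaches exactly the states $(x',y')$ with $x\le x'$. By induction, $(x,y)\models\phi$ iff $x\models\phi^*$.

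Hence the translated rules preserve truth in finite S4 models. The translation does not increase weight, sends instances of a rule to instances of its translation, and fixes $\theta_m$. Apply Lemmas 5 and 7 and the Alon–Boppana theorem to the translated proof. ∎

## 5 The Upper Bound

The loss is never more than singly exponential. We show this by a quantitative proof of the completeness theorem of [1], using the usual method of type elimination.

**Theorem 4.** *For fixed $n\ge2$, every valid pure formula $\phi$ has a $\mathrm{CB}_n$ proof of size $2^{O(|\phi|)}$.*

*Proof.* Let $\Delta$ consist of the subformulas of $\phi$ and of $C\bot$. A *candidate* is a subset of $\Delta$ that respects the Boolean connectives. We use $\hat t$ and $b(t)$ as before. The disjunction of all the $\hat t$ is a tautology, so it suffices to derive $\neg\hat t$ for each candidate with $\phi\notin t$.

First we work in S4. Discard the candidates that contain some $C\alpha$ but not $\alpha$; axiom T refutes them. Then repeatedly discard a candidate $t$ if, for some $C\beta\in\Delta\setminus t$, every remaining $u$ with $b(t)\subseteq b(u)$ contains $\beta$. In this situation the earlier refutations give $\bigwedge b(t)\to\beta$ propositionally. Necessitation, K and 4 give $\bigwedge b(t)\to C\beta$, and so $\neg\hat t$.

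Order the set $U$ of survivors by inclusion of patterns, and let each survivor satisfy the atoms it contains. This is a finite S4 model in which each $u$ has type $u$, by induction on formulas. We have also obtained an S4 proof of $\bigvee_{u\in U}\hat u$ of size $2^{O(|\phi|)}$.

Prefix $C$ to every line of this proof. Instances of T become instances of Cc, and the other steps are recovered by K and necessitation. So $\mathrm{CB}_n$ proves
$$C\bigvee_{u\in U}\hat u\tag{3}$$
in size $2^{O(|\phi|)}$.

Now fix a candidate $t$ with $\phi\notin t$, and let $Y=\{\beta:C\beta\in\Delta\setminus t\}$. If $Y$ is empty, then $C\bot\in t$ and D refutes $t$. Otherwise, for non-empty $Z\subseteq Y$ put $\delta_Z=\bigwedge_{\beta\in Z}\neg C\beta$. Call $Z$ *good* if some $u\in U$ with $b(t)\subseteq b(u)$ satisfies $\delta_Z$. If $Z$ is not good, then $\bigvee_{u\in U}\hat u\to(\bigwedge b(t)\to\neg\delta_Z)$ is a tautology. With (3) and axiom 4 this gives
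$$\hat t\to\neg\hat C\delta_Z.\tag{4}$$

Every partition of $Y$ into at most $n$ blocks has a block that is not good. Otherwise, add to $U$ a source below the witnesses for the blocks, with the atoms of $t$. Its pattern is $b(t)$, so its type is $t$. It falsifies $\phi$, contrary to Lemma 2.

By (4), it remains to derive
$$\hat t\to\bigvee_{\Pi}\ \bigwedge_{Z\in\Pi}\hat C\delta_Z,\tag{5}$$
where $\Pi$ ranges over these partitions. We add the members of $Y$ one at a time. A new member $\beta$ forms a singleton block, since Cc yields $\neg C\beta\to\hat C\neg C\beta$. If there are now $n+1$ blocks, apply the dual form of Cn,
$$\bigwedge_{i\le n+1}\hat C\phi_i\to\bigvee_{i<j}\hat C(\hat C\phi_i\wedge\hat C\phi_j),$$
to their formulas $\delta_Z$. Axiom 4 yields $\hat C\delta_Z\to\delta_Z$. So each disjunct implies $\hat C\delta_{Z\cup Z'}$ for two of the blocks, which we merge.

At each stage there are at most $n^{|Y|}$ partitions. Each is treated by a derivation of size polynomial in $|\phi|$, and these derivations are combined propositionally. So (5) has a proof of size $2^{O(|\phi|)}$. Summing over the candidates $t$ gives the theorem. ∎

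## 6 Other Logics of Belief

The modal cube consists of the fifteen logics obtained from K by adding some of D, T, B, 4 and 5. Eleven of them can be axiomatised without 5, and we use such axiomatisations for them:
$$\mathrm{K,\ KD,\ KT,\ KB,\ KDB,\ KTB,\ K4,\ KD4,\ S4,\ KB4,\ S5}.$$
The remaining four are K5, KD5, K45 and KD45.

For a logic $\Lambda$ of the cube, validity now refers to models in which each $R_i$ satisfies the frame conditions of $\Lambda$. Let $\mathrm{ST}_n(\Lambda)$ be the standard calculus with the axioms of $\Lambda$ for each $B_i$. Let $\mathrm{CB}_n(\Lambda)$ be

- $\Lambda+4$, written with $C$, for the eleven logics;
- $\mathrm{CB}_n$, for KD5 and KD45;
- $\mathrm{CB}_n$ without D, for K5 and K45.

Completeness for K45 is announced in [1] without proof.

**Theorem 5.** *Fix $n\ge2$ and a logic $\Lambda$ of the cube. Then $\mathrm{CB}_n(\Lambda)$ is sound and complete for the pure language. Moreover:*

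1. *If $\Lambda$ is K5, KD5, K45 or KD45, then Theorems 1, 2 and 4 hold for $\Lambda$.*
2. *Otherwise, every $\mathrm{ST}_n(\Lambda)$ proof of a pure formula, of size $S$, can be turned into a $\mathrm{CB}_n(\Lambda)$ proof of size $O(S)$.*

*Proof.* Consider first the eleven logics. The relation $R^+$ is transitive and inherits seriality, reflexivity and symmetry, which gives soundness. For completeness, take a uni-modal countermodel for $\Lambda+4$ and give all agents its relation.

To translate a proof, replace each $B_i$ by $C$. The individual axioms and rules become those of $\Lambda$. Fix becomes $C\phi\to\bigwedge_iC(\phi\wedge C\phi)$, a theorem of K4, and Ind becomes a derived rule of K. Each use of Fix or Ind is replaced by an instance of a fixed derivation, of size linear in its conclusion.

Now consider the other four logics. Theorem 1 used neither D nor 4. The proof of Lemma 1 used only the Euclidean property. So the lemma still holds, with the union taken over the agents for which $R_i(w)$ is non-empty. It gives the soundness of Cc directly. It gives that of Cn because, among $n+1$ successors of $w$, two lie in the same $R^+(w_i)$.

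The proofs of Theorems 2 and 4 use the class of models only through Lemmas 1 and 2. For KD5 both lemmas hold as they stand. For K5 and K45, also allow the source of a basic model to have no successors. In Lemma 2, such a source gets $R_i(o)=\emptyset$ for all $i$. Lemma 4 is unaffected.

In Step 3 of Lemma 6, a state with no successors has the pattern of such a source. A state at which only some agents have successors is covered by (b), with repetitions. In Theorem 4, the case $Y=\emptyset$ no longer arises, since a source without successors would then falsify $\phi$. That was the only use of D. Completeness follows from Theorem 4. ∎

## 7 Conclusions

For two or more KD45 agents, the individual operators can be removed from the axioms for common belief, but they cannot be removed from proofs at polynomial cost. No finite choice of pure schematic axioms and rules repairs this. With truth-preserving rules, the loss of one agent's operator already causes an exponential blow-up. Within the modal cube, the gap appears exactly when the agents have negative introspection and common belief fails to inherit it.

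Our lower bounds do not cover non-schematic rules. The most natural such rule is uniform substitution, which is known to shorten S4 proofs exponentially [10]. We leave open whether $\mathrm{CB}_n$ with this rule polynomially simulates $\mathrm{ST}_n$ on pure formulas.

## Appendix

A *monotone circuit* is built from inputs and constants by binary $\wedge$ and $\vee$ gates. A graph is given to it by one input for each possible edge.

**Theorem (Alon and Boppana [3]; see also [13, 8]).** *Let $k=\lfloor\sqrt m\rfloor$. A monotone circuit that accepts all graphs on $m$ vertices with a $k$-clique, and rejects all $(k-1)$-colourable ones, has size $2^{\Omega(m^{1/4})}$.*

**Theorem (Buss [4]).** *The propositional pigeonhole principle for $k$ pigeons and $k-1$ holes has Frege proofs of size polynomial in $k$.*

An S4 model is *rooted* if some point sees all points. Such points form its *root cluster*. We need the following direction of Ghilardi's characterisation of projective formulas.

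**Theorem (Ghilardi [6]; see also [11, Theorem 3.2]).** *Let $\chi$ be a pure formula. Suppose that whenever $\chi$ is true at all points outside the root cluster of a finite rooted S4 model, the valuation on the root cluster can be changed to make $\chi$ true throughout. Then there is a substitution $\tau_0$ such that S4 proves $\tau_0\chi$ and, for every atom $q$, proves $C\chi\to(\tau_0q\leftrightarrow q)$.*
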